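# From Independent to Shared Noise: Information Rates for Abstractions of Stochastic Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abstraction of a jump-diffusion is usually driven either by the noise of the concrete system or by an independent noise. We study the error attainable when the two noises have mutual information rate at most $R$, the abstract noise is generated causally, and its law is preserved exactly. First, we consider Lipschitz systems and interfaces with bi-Lipschitz resets and a sufficiently regular random initial state. A coercive stochastic simulation function valid in both extreme cases then gives an explicit error bound at every rate, within $O(1/R)$ of the shared-noise bound. The result is compositional, the order $1/R$ is optimal, and the bound for diffusions is attained by an example at every $R$. Second, for every square-integrable Lévy noise, we determine exactly which long-run error distributions are causally achievable at rate $R$. Preserving the law of the increments requires no additional rate. Third, for additive Brownian noise reproduced by the abstraction and a quadratic certificate, a finite rate bounds the output error for all time with probability one. When the output has jumps of fixed sign bounded away from zero, no finite rate does so.

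## 1. Introduction

In abstraction-based synthesis, a controller is designed for a simple model and transferred to the plant through an interface. A simulation function bounds the distance between the two outputs. For a network, such a function can be assembled from storage functions of the subsystems [1, 3].

For stochastic systems one must also decide how the two noises are related. Zamani, Rungger and Mohajerin Esfahani [2] take them to be equal. The error can then vanish, but running the abstraction requires the exact realization of the plant noise. Awan and Zamani [1] remove this requirement by taking the noises to be independent. Their bound contains a constant that persists even when the abstraction is a copy of the plant. It also controls a moment at each fixed time, which does not transfer a specification such as "always avoid the obstacles".

In this work, we ask how much the abstraction has to know about the plant noise. The two cases above have information rates $\infty$ and $0$. At intermediate rates we require the abstract noise to have exactly its nominal law, so that every statement verified on the abstraction remains true. We obtain three results.

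1. **A bound at every rate** (Theorems 3.4 and 4.1). Suppose that one coercive simulation function has noise constants $c_0$ and $c_1$ under independent and shared noise. Assume Lipschitz data, bi-Lipschitz resets, and an initial state with finite entropy and fourth moment. At rate $R$ the constant becomes
$$(1-s)c_0+sc_1,\qquad s=\frac{R}{R+\chi},$$
where $\chi$ bounds the rate of volume contraction of the plant under its interface. Without jumps one can take $s=\sqrt{R/(R+\chi)}$, which is best possible.

2. **The exact rate for Lévy noise** (Theorem 5.1). A square-integrable Lévy process can be tracked causally with long-run error law $p$ if and only if $R\ge J(p)$, for an explicit convex functional $J$. This gives its causal rate–distortion function for every cost on the error with compact sublevel sets. The optimal reconstruction can be chosen with increments distributed as those of the source.

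3. **Refinement over an unbounded horizon** (Theorems 5.5 and 3.7). A scalar Brownian motion can be tracked within $\pm\delta$ forever at rate $\pi^2/(2\delta^2)$, and at no smaller rate. For additive Brownian noise reproduced by the abstraction, quadratic certificates therefore transfer robustly satisfied temporal specifications with no loss of probability. Output jumps of fixed sign, bounded away from zero, rule out such an error bound at every finite rate.

The rate measures what the abstraction learns about the plant. As in [1, 2], the interface itself may read the plant state.

### 1.1. Related work

Couplings other than the two extreme ones appear in the discrete-time simulation relations of [4, 5], without an information constraint. Causal couplings are the subject of causal optimal transport [6, 7].

Causal rate–distortion theory goes back to Gorbunov and Pinsker [8], and the Gauss–Markov case with quadratic cost is well understood [9]. For non-Gaussian linear systems, Kostina and Hassibi [10] obtain entropy-power lower bounds. Our converse in Section 5 uses the same telescoping of conditional entropies, and keeps the exact entropy increment in place of the entropy-power estimate. We are not aware of an earlier exact formula for general Lévy sources and costs. Constraints on the law of a reconstruction are studied in [11, 12], where they generally increase the rate.

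The construction in Section 3 is inspired by Gyöngy's mimicking of marginals [13] and the coupling of Diaconis and Fill [14]. Special cases of the coupling in Section 5 are classical: Burke's theorem [15], its Brownian versions [16], and Kyle's equilibrium [17]. Reversibility was connected with optimal causal coding in [18]. Our contribution there is the optimality of the construction for every error law and every square-integrable Lévy source.

## 2. Stochastic Hybrid Systems

### 2.1. Notation

The Euclidean and induced norms are $|\cdot|$ and $\|\cdot\|$. The path of a process $X$ on $[0,t]$ is $X^t$. For a sequence, $y^m=(y_1,\dots,y_m)$. Differential entropy, mutual information and relative entropy are $H$, $I$ and $\mathrm{KL}$, in nats. We use the chain rule, data processing, and lower semicontinuity of $I$ and $\mathrm{KL}$ under weak convergence; see [19].

### 2.2. Systems, abstractions and interfaces

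Let $Y=(W,P)$, where $W$ is a $\mathsf b$-dimensional Brownian motion and $P$ consists of $\mathsf r$ Poisson processes with rates $\lambda_j>0$, all independent. The concrete system, with state in $\mathbb R^n$, and its abstraction are
$$
\begin{aligned}
d\xi&=f(\xi,\upsilon)\,dt+\sigma(\xi)\,dW+\rho(\xi^-)\,dP,&\zeta&=h(\xi),\\
d\hat\xi&=\hat f(\hat\xi,\hat\upsilon)\,dt+\hat\sigma(\hat\xi)\,d\hat W+\hat\rho(\hat\xi^-)\,d\hat P,&\hat\zeta&=\hat h(\hat\xi).
\end{aligned}
$$
All maps are globally Lipschitz. The columns of $\sigma$ and $\rho$ are $\sigma_i$ and $\rho_j$. The process $\hat Y=(\hat W,\hat P)$ has the law of $Y$. Different noise dimensions or jump rates are accommodated by adding zero columns. The initial state $a=\xi(0)$ is independent of $Y$, and $\hat a=\hat\xi(0)$ is deterministic.

An *abstract controller* is a bounded input $\hat\upsilon$ that is a measurable nonanticipative function of $\hat Y$. Bounded sampled-data feedback of $\hat\xi$ is an example. Put $o=(\hat\xi,\hat\upsilon)$. An *interface* is a globally Lipschitz map $\upsilon=\nu(\xi,o)$, and we write
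$$F(x,o)=f(x,\nu(x,o)).$$

### 2.3. Couplings

**Definition 2.1.** A *coupling* is a joint law of $(a,Y)$ and $\hat Y$ with the above marginals. It is *causal* if, for every $t$, the process $(Y_{t+u}-Y_t)_{u\ge0}$ is independent of $(a,Y^t,\hat Y^t)$. It is *$\tau$-causal* if this holds at all multiples of $\tau$. Its *rate* is
$$\limsup_{T\to\infty}I_T/T,\qquad I_T=I(a,Y^T;\hat Y^T).$$

Under a causal coupling, $Y$ is a Lévy process in the joint filtration, so $\xi$ is well defined. The law of the controlled abstraction is the same under all couplings. We also use Definition 2.1 and the next lemma for other Lévy processes $Y$ and other initial data $a$.

**Lemma 2.2.** *Let $\Pi_\tau$ be $\tau$-causal couplings, for $\tau=2^{-l}$, $l\in\mathbb N$. Along a subsequence they converge to a causal coupling $\Pi$, in the sense that $(g(a,Y),\hat g(\hat Y))$ converges in law for all Borel maps $g,\hat g$ into Polish spaces. Along this subsequence, $I_T(\Pi)\le\liminf I_T(\Pi_\tau)$.*

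*Proof.* The marginals are fixed, so the family is tight on Skorokhod space. A bounded Borel function of either marginal can be approximated in $L^1$ by bounded continuous ones, uniformly over all couplings. This gives the stated convergence. Independence passes to the limit at dyadic times, and then to all times by right continuity. The last claim is lower semicontinuity. ∎

## 3. Stochastic Simulation Functions at a Finite Rate

For $s\in[0,1]$, take copies $Y^{(0)},Y^{(1)},Y^{(2)}$ of $Y$, independent of each other and of $a$. Let $\Pi^s$ be the coupling
$$Y_t=Y^{(0)}_{st}+Y^{(1)}_{(1-s)t},\qquad \hat Y_t=Y^{(0)}_{st}+Y^{(2)}_{(1-s)t}.$$
Thus $\Pi^0$ is independent noise and $\Pi^1$ is shared noise. For $s>0$ the rate of $\Pi^s$ is infinite, because common jumps or a nonzero covariation make it singular with respect to $\Pi^0$. We will replace it by a coupling that carries finite information and produces the same error distribution at every time.

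### 3.1. Reproducing a partially shared noise

**Assumption 3.1.** Each map $x\mapsto x+\rho_j(x)$ is bi-Lipschitz, $\mathbb E|a|^4<\infty$, and $H(a)$ is finite.

Fix $\chi>0$ such that
$$
\chi\ \ge\ \sup_o\operatorname*{ess\,sup}_x\Big[-\operatorname{div}_xF+\tfrac12\sum_i\operatorname{tr}\big((\partial\sigma_i)^2\big)\Big]+\sum_j\lambda_j\operatorname*{ess\,sup}_x\big[-\log|\det(I+\partial\rho_j)|\big].\tag{1}
$$
The right-hand side is finite by the Lipschitz assumptions. No ellipticity is required.

**Theorem 3.2.** *Let Assumption 3.1 hold. Fix an abstract controller, an interface and $s\in[0,1)$. Put $\eta=s$ in general and $\eta=s^2$ if $\mathsf r=0$. There is a causal coupling with the following properties.*

*(i) For every $t$, the pair $(\xi(t),\hat Y^t)$ has the same law as under $\Pi^s$.*

*(ii) For every integer $T\ge1$ and every matrix $S$ of appropriate size,*
$$
I_T\le\frac{\eta}{1-\eta}\Big[\chi T+\frac n2\log\Big(\frac{2\pi e}{n}\,\mathbb E|\xi(T)-S\hat\xi(T)|^2\Big)-H(a)\Big].\tag{2}
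$$

*Proof.* **Step 1: an invertible discretization.** Let $\tau=2^{-l}$. Denote by $y_m$ and $\hat y_m$ the increment paths of $Y$ and $\hat Y$ on $[(m-1)\tau,m\tau]$. Let $o_m$ be the average of $o$ over that interval, with $o_0=0$. It is a function of $\hat y^m$. Define
$$x_0=a,\qquad x_{m+1}=\Phi(x_m;o_m,y_{m+1}).$$
Here $\Phi(\cdot\,;o,y)$ first applies
$$x\mapsto x+\tau F(x,o)+\sigma(x)\bar w,\qquad \bar w=w\,\mathbf 1_{\{|w|\le\tau^{1/3}\}},$$
where $w$ is the total Brownian increment of $y$. It then applies, in order, the reset maps of the jumps in $y$. Write $x^\tau(T)=x_{T/\tau}$.

For small $\tau$, the map $\Phi$ is bi-Lipschitz in $x$. Apply
$$\log\det(I+A)=\operatorname{tr}A-\tfrac12\operatorname{tr}A^2+O(\|A\|^3)$$
to $A=\tau\,\partial_xF+\sum_i\bar w_i\,\partial\sigma_i$. The expected number of resets of type $j$ is $\lambda_j\tau$. Hence, if $x$ has a density given $o$ and $y$ is independent of $(x,o)$,
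$$\mathbb E\log|\det\partial_x\Phi|\ge-\tau\chi_\tau,\qquad \chi_\tau=\chi+O(\tau^{1/2}).\tag{3}$$

We need the following convergence property.

> (C) If $\tau$-causal couplings converge to $\Pi$ as in Lemma 2.2, then, for dyadic $T$, the pair $(x^\tau(T),\hat Y^T)$ converges in law to $(\xi(T),\hat Y^T)$ under $\Pi$. The fourth moments of $x^\tau(T)$ are bounded.

Under a $\tau$-causal coupling, $Y$ is a Lévy process in the filtration generated by $(a,Y^t,\hat Y^{\tau\lfloor t/\tau\rfloor})$. The schemes with dyadic steps $\tau'\ge\tau$ are adapted to this filtration. With $\ell=1+|x|+|o|$, one step of $\Phi$ differs from an Euler–Maruyama step by a term with conditional mean $O(\tau^{3/2}\ell)$ and conditional second moment $O(\tau^2\ell^2)$. The usual martingale and Gronwall estimates for the Euler scheme [20] give the fourth-moment bound and
$$\mathbb E|x^\tau(T)-x^{\tau'}(T)|^2\le C_T\big(\tau'+\omega(\tau)+\omega(\tau')\big),$$
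where
$$\omega(\tau)=\mathbb E\int_0^T|o(t)-o_{\lfloor t/\tau\rfloor}|^2dt\longrightarrow0.$$
Neither $C_T$ nor $\omega$ depends on the coupling. Under $\Pi$, the same estimate holds with $\xi(T)$ in place of $x^\tau(T)$ and without $\omega(\tau)$.

For fixed $\tau'$, the variable $x^{\tau'}(T)$ is a continuous function of finitely many Borel functions of $(a,Y)$ and of $\hat Y$. It therefore converges in law, jointly with $\hat Y^T$. Letting $\tau'\to0$ proves (C).

**Step 2: the coupling.** We first define a reference coupling $Q_\tau$. If $\mathsf r=0$, let $Q_\tau=\Pi^s$. Otherwise take independent Bernoulli$(s)$ variables $B_m$. Let $\hat y_m=y_m$ when $B_m=1$, and let $\hat y_m$ be an independent copy when $B_m=0$.

In the second case, let $\Psi$ be the Lévy exponent of $Y$. A joint increment of dyadic length $t$ has characteristic function
$$
\big(se^{\tau\Psi(u+\hat u)}+(1-s)e^{\tau\Psi(u)+\tau\Psi(\hat u)}\big)^{t/\tau}\longrightarrow e^{t[s\Psi(u+\hat u)+(1-s)(\Psi(u)+\Psi(\hat u))]}.
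$$
Thus $Q_\tau\to\Pi^s$ in both cases.

Let $K_m$ be the conditional law of $\hat y_{m+1}$ given $(x_{m+1},\hat y^m)$ under $Q_\tau$. Define $\Pi_\tau$ recursively: draw $y_{m+1}$ independently of the past, compute $x_{m+1}$, and draw $\hat y_{m+1}$ from $K_m(\cdot\mid x_{m+1},\hat y^m)$.

By induction, $(x_m,\hat y^m)$ has the same law under $\Pi_\tau$ and $Q_\tau$. In particular $\hat Y$ has the correct law, and $\Pi_\tau$ is a $\tau$-causal coupling. Let $\Pi$ be a limit given by Lemma 2.2. Applying (C) to both sequences proves (i) at dyadic times. Right continuity gives all times.

**Step 3: the information.** Under $\Pi_\tau$, the chain rule gives
$$I_T=\sum_{m<T/\tau}i_m,\qquad i_m=I(x_{m+1};\hat y_{m+1}\mid\hat y^m).$$
Each $i_m$ can be computed under $Q_\tau$, which we use from now on. Put $j_m=I(x_{m+1};y_{m+1}\mid\hat y^m)$. We claim that
$$i_m\le\eta j_m.\tag{4}$$

In the Bernoulli case, $B_{m+1}$ is independent of $(x_{m+1},y_{m+1},\hat y^m)$. Therefore
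$$i_m\le I(x_{m+1};\hat y_{m+1},B_{m+1}\mid\hat y^m)=sj_m.$$
If $\mathsf r=0$, only the endpoints $w,\hat w$ of the two increment paths matter, since the bridges are independent of the endpoints and of the past. We use the Gaussian strong data processing inequality [21, 22]: if $w,\hat w$ are jointly Gaussian with identity covariances and cross-covariance $sI$, and $U\to w\to\hat w$ is a Markov chain, then $I(U;\hat w)\le s^2I(U;w)$. After rescaling and conditioning on $\hat y^m$, this is (4).

Let $H_m=H(x_m\mid\hat y^m)$. By change of variables and (3),
$$H(x_{m+1}\mid\hat y^m,y_{m+1})\ge H_m-\tau\chi_\tau.$$
Consequently,
$$
i_m=H(x_{m+1}\mid\hat y^m)-H_{m+1},\qquad j_m\le H(x_{m+1}\mid\hat y^m)-H_m+\tau\chi_\tau.
$$
These quantities are finite. Second moments bound the entropies from above, and if $H_m>-\infty$, then $j_m<\infty$, so that $i_m<\infty$ and $H_{m+1}>-\infty$.

Substituting into (4) gives
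$$(1-\eta)i_m\le\eta\,(H_{m+1}-H_m+\tau\chi_\tau).$$
Sum over $m$. Since $\hat\xi(T)$ is a function of $\hat y^{T/\tau}$, the Gaussian maximum-entropy bound gives
$$H_{T/\tau}\le\frac n2\log\Big(\frac{2\pi e}{n}\,\mathbb E|x^\tau(T)-S\hat\xi(T)|^2\Big).$$
The second moments converge by (C). Lemma 2.2 now yields (2). ∎

### 3.2. The error bound

To include the dynamic supply rates of [1], we allow an auxiliary state with Lipschitz dynamics $\dot\theta=f_\theta(\xi,\hat\xi,\theta)$ and $\theta(0)=0$. Let $\mathcal L_s$ be the generator of $(\xi,\hat\xi,\theta)$ under $\Pi^s$, with the interface in place. The Lévy exponent of $(Y,\hat Y)$ is affine in $s$, so
$$\mathcal L_s=(1-s)\mathcal L_0+s\mathcal L_1.\tag{5}$$

**Definition 3.3.** A $C^2$ function $V(x,\hat x,\theta)\ge0$ is a *coercive simulation function with constants $c_0,c_1\ge0$* if, for all arguments,
$$
\begin{gathered}
\alpha(|h(x)-\hat h(\hat x)|^k)\le V,\qquad \alpha_0|x-S\hat x|^2-\alpha_1\le V,\\
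\mathcal L_sV\le-\kappa V+\psi(\hat u)+c_s\qquad(s=0,1).
\end{gathered}
$$
Here $k\ge1$, $\alpha\in\mathcal K_\infty$ is convex, $S$ is a matrix, $\kappa,\alpha_0>0$, $\alpha_1\ge0$, and $\psi\ge0$ is continuous.

The case $s=0$ is the decrease condition of [1] with linear decay, and $s=1$ is its shared-noise counterpart. Write $\bar\psi$ for the essential supremum of $\psi(\hat\upsilon(t))$ over times and samples.

**Theorem 3.4.** *Let Assumption 3.1 hold, and let $V$ be as in Definition 3.3 with $\mathbb EV(a,\hat a,0)<\infty$. For $R\ge0$ put*
$$s=\frac{R}{R+\chi}\quad\text{in general},\qquad s=\sqrt{\frac{R}{R+\chi}}\quad\text{if }\mathsf r=0.$$
*For every abstract controller there is a causal coupling of rate at most $R$ such that, for all $t\ge0$,*
$$
\alpha\big(\mathbb E|\zeta(t)-\hat\zeta(t)|^k\big)\le e^{-\kappa t}\,\mathbb EV(a,\hat a,0)+\frac{\bar\psi+(1-s)c_0+sc_1}{\kappa}.\tag{6}
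$$

*Proof.* Work first under $\Pi^s$. By (5), Itô's formula, localization and Fatou's lemma, the right-hand side of (6) bounds $\mathbb EV$ at time $t$. Jensen's inequality gives (6), and coercivity bounds $\mathbb E|\xi(t)-S\hat\xi(t)|^2$ uniformly in $t$.

Both conclusions concern only the law of $(\xi(t),\hat\xi(t))$. They therefore hold for the coupling of Theorem 3.2. By (2), its rate is at most $\eta\chi/(1-\eta)=R$. ∎

**Remark 3.5.** This coupling is obtained by compactness and may depend on the abstract controller. Its discrete approximations read only samples of the discretized plant state. Section 5 gives an explicit coupler, independent of the controller, for additive Brownian noise.

### 3.3. Lower bounds

Here $\upsilon$ may be any input adapted to the filtration $\mathbb F$ generated by $(a,Y,\hat Y)$ for which a solution exists. We allow $a$ to include a random seed of the interface.

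**Lemma 3.6.** *Consider a causal coupling with $I_T<\infty$. On $[0,T]$, the processes $P$ and $\hat P$ have no common jumps, and*
$$\hat W_t=B_t+\int_0^t\beta\,du,\qquad \mathbb E\int_0^T|\beta|^2dt\le2I_T,$$
*where $B$ is an $\mathbb F$-Brownian motion with $[W,B]=0$.*

*Proof.* We recall the finite-entropy Girsanov argument [23]. On $[0,T]$, the coupling has relative entropy $I_T$ with respect to the product coupling. For bounded simple predictable $g$, the variable $\exp(\int g\cdot d\hat W-\frac12\int|g|^2dt)$ has mean one under the product coupling. The Donsker–Varadhan inequality gives
$$\mathbb E\int_0^Tg\cdot d\hat W\le I_T+\tfrac12\mathbb E\int_0^T|g|^2dt.$$
By scaling $g$, the left-hand side is a linear functional on $L^2$ of norm at most $\sqrt{2I_T}$. Let $\beta$ be its Riesz representative. Then $\hat W-\int\beta$ is a continuous martingale. Covariations and the absence of common jumps are inherited by absolute continuity, and Lévy's characterization applies. ∎

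Let $e=v^\top\xi-\hat v^\top\hat\xi$ for fixed vectors $v,\hat v$. For linear outputs, each component of the output error has this form. Write
$$de=g\cdot dW-\hat g\cdot d\hat W+dA,$$
where $A$ collects drifts and jumps. Let $q$ be the upper limit of $T^{-1}$ times the expected total variation of $A$ on $[0,T]$.

**Theorem 3.7.** *Consider a causal coupling of rate at most $R<\infty$. In (i) and (ii) assume that $q<\infty$ and $\varepsilon>0$.*

*(i) If $0<\gamma\le|g|\le\Gamma$, $|\hat g|\le\Gamma$ and $\limsup_t\mathbb Ee(t)^2\le\varepsilon^2$, then*
$$\gamma^2\le4\sqrt2\,\varepsilon\,\big(q+\Gamma\sqrt{2R}\big).$$

*(ii) If $|g|=|\hat g|=\gamma$ and, almost surely, $|e(t)|\le\varepsilon$ for all $t$ beyond a fixed time, then*
$$R\ge2\gamma^2\omega^2-2q\omega\tan(\omega\varepsilon)\qquad\text{for }0<\omega<\frac{\pi}{2\varepsilon}.$$
*In particular, for fixed $\gamma>0$, we have $R\ge(1-o(1))\pi^2\gamma^2/(2\varepsilon^2)$ as $q\varepsilon\to0$.*

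*(iii) If $v^\top\rho_j(x)\ge r_0>0$ for some $j$ and all $x$, then $\mathbb P(\sup_{t\le T}e(t)>\varepsilon)>0$ for all $T,\varepsilon>0$.*

*Proof.* Let $\langle\cdot\rangle$ denote the time average of the expectation over $[t_0,T]$, with $t_0$ large and fixed. For $\varphi\in C^2$ with bounded derivative, Lemma 3.6, Itô's formula and Cauchy–Schwarz give, in cases (i) and (ii),
$$
\tfrac12\big\langle\varphi''(e)(|g|^2+|\hat g|^2)\big\rangle\le q\|\varphi'\|_\infty+\sqrt{2R\,\big\langle\varphi'(e)^2|\hat g|^2\big\rangle}+o(1)\tag{7}
$$
as $T\to\infty$.

For (i), take $\varphi(x)=\sqrt{x^2+\varepsilon^2}$. Then $|\varphi'|\le1$, and $\varphi''$ is a convex decreasing function of $x^2$. Hence $\liminf\langle\varphi''(e)\rangle\ge2^{-3/2}/\varepsilon$, and (7) gives the claim.

For (ii), only the values of $\varphi$ on $[-\varepsilon,\varepsilon]$ matter. Take $\varphi(x)=-\log\cos(\omega x)$, so that $\varphi''=\omega^2+\varphi'^2$. With $X=\langle\varphi'(e)^2\rangle$, inequality (7) reads
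$$\gamma^2(\omega^2+X)\le q\omega\tan(\omega\varepsilon)+\gamma\sqrt{2RX}+o(1).$$
Now use $\gamma\sqrt{2RX}\le\gamma^2X+R/2$. For the asymptotic statement, fix $\omega\varepsilon$ and afterwards let it tend to $\pi/2$.

For (iii), suppose that the essential supremum $m$ of $e$ on $[0,T]\times\Omega$ is finite. The predictable set $\{e(t^-)>m-r_0/2\}$ has positive measure. By causality, $P_j$ has $\mathbb F$-intensity $\lambda_j$. With positive probability it therefore jumps in this set before time $T$. No other Poisson component jumps at that time. Thus $e>m$ just after the jump, and on an interval by right continuity. This contradicts the definition of $m$. ∎

By (i), the order $1/R$ for the mean-square error cannot be improved when Brownian noise enters the output and $q$ stays bounded.

## 4. Interconnected Stochastic Hybrid Systems

Consider $N$ subsystems with mutually independent noises, interconnected by a static matrix $M$. Their abstractions are interconnected by $\hat M$, and the interfaces are local. As in [1], each pair has an auxiliary linear system with state $\theta_i$ and output $z_i$, driven by the mismatches of the internal signals.

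Suppose that there are $C^2$ storage functions satisfying, for all states and internal inputs,
$$
\begin{gathered}
V_i\ge\alpha_0\big(|x_i-S_i\hat x_i|^2+|\theta_i|^2\big),\\
\mathcal L_sV_i\le-\kappa V_i+\psi_i(\hat u_i)+z_i^\top X_iz_i+c_{s,i}\qquad(s=0,1).
\end{gathered}\tag{8}
$$
Suppose also that there are weights $\mu_i\ge1$ and a matrix $Q\succeq0$ such that, when the internal inputs are given by the interconnections,
$$\sum_i\mu_iz_i^\top X_iz_i+2\theta^\top Q\dot\theta\le0.\tag{9}$$

After rescaling the weights, (9) follows from the two compositionality conditions of [1, Theorem 4.2]. For a Lipschitz time-invariant nonlinearity, the quadratic storage functions of [1, Theorem 5.4] satisfy (8) with $c_{1,i}=0$ whenever the additive noise coefficients of subsystem $i$ are $S_i$ times those of its abstraction. Indeed, shared noise then cancels in $x_i-S_i\hat x_i$.

Let $\chi_*>0$ bound expression (1) for every subsystem, with derivatives taken in $x_i$ and the other states treated as parameters. This bound can be chosen in terms of the local dimensions, jump rates and Lipschitz or bi-Lipschitz constants, together with the diagonal blocks of $M$.

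**Theorem 4.1.** *Assume (8), (9), Assumption 3.1 for the network, and finite expected initial storage. Put $\kappa'=\kappa/(1+\|Q\|/\alpha_0)$. For every abstract controller and every $R_0\ge0$, there is a causal coupling of rate at most $NR_0$ such that*
$$
\limsup_{t\to\infty}\frac1N\sum_i\mathbb E|\xi_i(t)-S_i\hat\xi_i(t)|^2\le\frac{1}{\alpha_0\kappa'N}\sum_i\mu_i\Big(\bar\psi_i+\frac{\chi_*c_{0,i}+R_0c_{1,i}}{\chi_*+R_0}\Big).
$$

*Proof.* Let $V=\sum_i\mu_iV_i+\theta^\top Q\theta$ and $S=\operatorname{diag}(S_i)$. Then
$$\alpha_0|x-S\hat x|^2\le V\le(1+\|Q\|/\alpha_0)\sum_i\mu_iV_i.$$
By (8) and (9),
$$\mathcal L_sV\le-\kappa'V+\sum_i\mu_i(\psi_i+c_{s,i})\qquad(s=0,1).$$
The divergence is the sum of the traces of the diagonal Jacobian blocks, and each noise component acts on one subsystem. Hence (1) holds with $\chi=N\chi_*$. Apply Theorem 3.4 with outputs $x$ and $S\hat x$, with $k=2$, and with $R=NR_0$. ∎

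Thus, when $c_{1,i}=0$, a rate $R_0$ per subsystem multiplies the noise constant of the independent coupling by $\chi_*/(\chi_*+R_0)$, whatever the number of subsystems. The coupling in this theorem may use the state of the whole network.

## 5. A Class of Stochastic Hybrid Systems

We now consider additive noise. In this case it suffices to track the noise itself, and that problem can be solved exactly.

### 5.1. The exact rate of a Lévy noise

Let $Y$ be any Lévy process in $\mathbb R^d$ with $\mathbb E|Y_1|^2<\infty$. A *causal reconstruction* is a càdlàg process $Z$ such that, for every $t$, the increments of $Y$ after $t$ are independent of $(Y^t,Z^t)$. Its rate is $\limsup_TI(Y^T;Z^T)/T$. No constraint is placed on its law.

For a probability measure $p$ on $\mathbb R^d$, let $D\sim p$ be independent of $Y$ and define
$$j_\tau(p)=I(Y_\tau;Y_\tau+D),\qquad J(p)=\sup_{\tau>0}\frac{j_\tau(p)}{\tau}.$$
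Both functionals are convex and weakly lower semicontinuous in $p$. For independent $y,y',D$, the chain rule gives
$$I(y+y';\,y+y'+D)=I(y;\,y+y'+D)+I(y';\,y'+D).\tag{10}$$
By data processing, $j_\tau$ is therefore nondecreasing and subadditive in $\tau$. It follows that $J(p)=\lim_{\tau\to0}j_\tau(p)/\tau$.

**Theorem 5.1.** *(i) Let $Z$ be a causal reconstruction of rate $R$. If $p$ is a weak limit point, as $T\to\infty$, of*
$$p_T=\frac1T\int_0^T\operatorname{Law}(Y_t-Z_t)\,dt,$$
*then $J(p)\le R$.*

*(ii) For every $p$ there is a causal coupling of $(D_0,Y)$ and $\hat Y$, where $D_0\sim p$ and $\hat Y$ has the law of $Y$, with the following properties. For every $t$, the variable*
$$D_t=D_0+Y_t-\hat Y_t$$
*has law $p$ and is independent of $\hat Y^t$. For every $T$, we have $I(D_0,Y^T;\hat Y^T)\le TJ(p)$.*

*(iii) Let $c:\mathbb R^d\to[0,\infty]$ have compact sublevel sets, and let $\min c\le\Delta<\infty$. The least rate of a causal reconstruction with $\limsup_T\int c\,dp_T\le\Delta$ is*
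$$\min\Big\{J(p):\int c\,dp\le\Delta\Big\}.\tag{11}$$
*This value is unchanged if $Z-Z_0$ is required to have the law of $Y$.*

*Proof.* (i) We may take $T$ and $1/\tau$ to be integers. Let $U$ have a nondegenerate centered Gaussian law $\gamma$ and be independent of $(Y,Z)$. For $u\in[0,\tau)$ put
$$t_m=u+m\tau,\qquad X_m=Y_{t_m}+U,\qquad \mathcal Z_m=Z^{t_m}.$$
The chain rule and data processing give
$$
\begin{aligned}
I(Y^{T+1};Z^{T+1})&\ge\sum_{m<T/\tau}I(X_{m+1};\mathcal Z_{m+1}\mid\mathcal Z_m)\\
&=\sum_{m<T/\tau}\big[H(X_{m+1}\mid\mathcal Z_m)-H(X_m\mid\mathcal Z_m)\big]\\
&\qquad+H(X_0\mid\mathcal Z_0)-H(X_{T/\tau}\mid\mathcal Z_{T/\tau}).
\end{aligned}
$$
Every entropy here lies between $H(U)$ and $C+\frac d2\log(2+T)$.

The increment $y=Y_{t_{m+1}}-Y_{t_m}$ is independent of $(X_m,\mathcal Z_m)$. The $m$th bracket therefore equals $I(y;X_{m+1},\mathcal Z_m)$, which is at least
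$$I(y;\,y+X_m-Z_{t_m})=j_\tau\big(\operatorname{Law}(Y_{t_m}-Z_{t_m})*\gamma\big).$$
Averaging over $u$ and using convexity, we obtain
$$I(Y^{T+1};Z^{T+1})\ge\frac T\tau\,j_\tau(p_T*\gamma)-O(\log T).$$
Lower semicontinuity gives $R\ge j_\tau(p*\gamma)/\tau$. Let the covariance of $\gamma$ tend to zero, and then let $\tau\to0$.

(ii) Fix $\tau=2^{-l}$. Let $y$ be a path of $Y$ on $[0,\tau]$, and let $D\sim p$ be independent of it. Let $K$ be the conditional law of $(y,D)$ given $y(\tau)+D$.

Starting from $D_0$, draw the next increment path $y_{m+1}$ independently of the past. Then draw
$$(\hat y_{m+1},D_{(m+1)\tau})\sim K\big(\cdot\mid y_{m+1}(\tau)+D_{m\tau}\big).$$
This preserves the sum, so $D_{m\tau}=D_0+Y_{m\tau}-\hat Y_{m\tau}$.

Suppose that $D_{m\tau}\sim p$ is independent of $\hat y^m$. Then the new pair has the law of $(y,D)$ and is independent of $\hat y^m$. By induction, $\hat Y$ has the law of $Y$, and the assertions about $D_t$ hold on the grid.

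At grid times $T$, the chain rule gives
$$I(D_0,Y^T;\hat Y^T)=\sum_{m<T/\tau}I\big(y_{m+1}(\tau)+D_{m\tau};\hat y_{m+1}\big)=\frac T\tau j_\tau(p)\le TJ(p).$$
The coupling is $\tau$-causal. Lemma 2.2 gives all claims at dyadic times. Right continuity of $D$ and monotonicity of $I_T$ extend them to all times.

(iii) The cost bound makes $(p_T)$ tight as $T\to\infty$, and every limit point satisfies $\int c\,dp\le\Delta$. Thus (i) gives the lower bound. The feasible set in (11) is compact, so the minimum is attained. For a minimizer take $Z=\hat Y-D_0$ in (ii). Since $D_0$ is independent of $Y$,
$$I(Y^T;Z^T)=I(Y^T;\hat Y^T\mid D_0)\le TJ(p).\qquad∎$$

We next compute $J$ for jump-diffusion noise. Let $\gamma_\epsilon$ be the centered Gaussian law with covariance $\epsilon I$, and let $p_\epsilon$ be the density of $p*\gamma_\epsilon$. The Fisher information of $p$ in the directions of a matrix $G$ is
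$$\mathcal I_G(p)=\lim_{\epsilon\to0}\int\frac{|G^\top\nabla p_\epsilon|^2}{p_\epsilon}\,dx.$$
For $G=I$, it equals $4\int|\nabla\sqrt p|^2$ if $p$ has a density with $\sqrt p\in H^1(\mathbb R^d)$, and it is infinite otherwise.

**Lemma 5.2.** *Let $Y=GW+\sum_jr_jP_j$ with $r_j\in\mathbb R^d$. If $G=0$ or $p$ has a finite second moment, then*
$$J(p)=\tfrac12\mathcal I_G(p)+\sum_j\lambda_j\,\mathrm{KL}\big(p(\cdot-r_j)\,\|\,p\big).\tag{12}$$

*Proof.* Suppose first that there are no jumps. De Bruijn's identity [19] gives $J(p*\gamma_\epsilon)=\frac12\int|G^\top\nabla p_\epsilon|^2/p_\epsilon$. Data processing and lower semicontinuity give $J(p*\gamma_\epsilon)\to J(p)$.

Suppose next that $G=0$. For a vector $m$ of jump counts, let $\pi_m=\mathbb P(P_\tau=m)$, and let $p_m$ be the corresponding translate of $p$. With $\bar p=\sum_m\pi_mp_m$,
$$j_\tau(p)=\sum_m\pi_m\mathrm{KL}(p_m\|\bar p).$$
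Keeping the terms with one jump and using lower semicontinuity proves the lower bound in (12).

For the upper bound, replacing $\bar p$ by $(1-\tau^2)p+\tau^2\bar p$ can only increase the sum. For at most one jump, the resulting divergence is at most $\mathrm{KL}(p_m\|p)-\log(1-\tau^2)$. For two or more jumps it is at most $-\log(\tau^2\pi_m)$, and these terms contribute $O(\tau^2\log(1/\tau))$ in total.

In general, apply (10) with $y$ the jump part and $y'$ the Brownian part of $Y_\tau$. Data processing gives the upper bound. The one-jump argument still gives the lower bound, because the law of $y'+D$ converges to $p$. ∎

**Corollary 5.3.** *Let $O\subset\mathbb R^{\mathsf b}$ be a bounded Lipschitz domain. The least rate of a causal reconstruction of $W$ such that*
$$\mathbb P\big(W_t-Z_t\in\overline O\ \text{ for all }t\ge0\big)=1$$
*is twice the first Dirichlet eigenvalue of $-\Delta$ on $O$. It is attained with $Z-Z_0$ a Brownian motion. For $O=(-\delta,\delta)$ it equals $\pi^2/(2\delta^2)$.*

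*Proof.* Take $c=0$ on $\overline O$ and $c=\infty$ elsewhere. By (12), problem (11) minimizes $2\int|\nabla u|^2$ over $u=\sqrt p\in H^1_0(O)$ with $\int u^2=1$. This is twice the Rayleigh minimum. In Theorem 5.1(ii), almost surely $D_t\in\overline O$ at all rational times, and hence at all times. ∎

**Remark 5.4.** In dimension one there is an explicit optimal coupler. Let $B$ be a Brownian motion independent of $W$, let $D_0$ independently have density $\delta^{-1}\cos^2(\pi x/2\delta)$ on $(-\delta,\delta)$, and set
$$d\hat W=\phi(D)\,dt+dB,\qquad dD=dW-d\hat W,\qquad \phi(x)=\frac\pi\delta\tan\frac{\pi x}{2\delta}.$$
Then $D$ is a stationary reversible diffusion that never reaches $\pm\delta$, and it is independent of $W+B$. The differentials $2\,dW$ and $2\,d\hat W$ are $d(W+B)+\phi(D)\,dt\pm dD$. Time reversal exchanges the two signs, so $\hat W$ is a Brownian motion; this is the argument used in [16]. By Girsanov's theorem the rate is $\frac12\mathbb E\phi(D)^2=\pi^2/(2\delta^2)$. The abstraction is thus driven directly by the output of a finite-power Gaussian channel with feedback.

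The functional $J$ also has a digital meaning. With common randomness, a channel of mutual information $I$ can be simulated exactly by a prefix code of mean length $I+\log(1+I)+O(1)$ [24]. Apply this to the kernel $K$ for $N$ independent noises at once. As $N\to\infty$, the transmitted rate per noise is at most $J(p)+o(1)$, and every error has law $p$ at the sampling instants.

### 5.2. Refinement with probability one

Consider
$$
\begin{aligned}
d\xi&=f(\xi,\upsilon)\,dt+G\,dW,&\zeta&=C\xi,\\
d\hat\xi&=\hat f(\hat\xi,\hat\upsilon)\,dt+\hat G\,d\hat W,&\hat\zeta&=CS\hat\xi,
\end{aligned}\qquad G=S\hat G.\tag{13}
$$
Let $L$ be a Lipschitz constant of $F$ in $x$. Suppose that, for some $\widehat M\succ0$, $\Lambda\succeq0$ and $\kappa>0$,
$$V=(x-S\hat x)^\top\widehat M(x-S\hat x)+\theta^\top\Lambda\theta,\qquad \mathcal L_1V\le-\kappa V+\psi(\hat u).\tag{14}$$
Since shared noise cancels, $\mathcal L_1V$ is the derivative of $V$ along the noise-free dynamics. For networks, quadratic storage functions of this form with $c_{1,i}=0$ give (14) as in the proof of Theorem 4.1.

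**Theorem 5.5.** *Assume (13) and (14). For every $R_0>0$ there is a causal coupling that acts separately on each component of $W$, at rate at most $R_0$ per component, with the following property. For every abstract controller, almost surely and for all $t\ge0$,*
$$
|\zeta(t)-\hat\zeta(t)|\le\|C\widehat M^{-1/2}\|\Big[e^{-\kappa t/2}\sqrt{V(a,\hat a,0)}+\sqrt{\bar\psi/\kappa}+2\Big(1+\frac L\kappa\Big)\|\widehat M\|^{1/2}d_0\Big],
$$
*where $d_0=\pi\|G\|\sqrt{\mathsf b/(2R_0)}$.*

*Proof.* Apply Corollary 5.3 independently to each component, with $\delta=\pi/\sqrt{2R_0}$ and independently of $a$. The process $D=D_0+W-\hat W$ satisfies $|GD_t|\le d_0$ for all $t$.

Put $\tilde\xi=\xi-GD$. The process $\tilde\xi-S\hat\xi$ is absolutely continuous, with derivative $F(\xi,o)-S\hat f(o)$. This differs by at most $Ld_0$ from its noise-free value at $(\tilde\xi,o)$.

Drive $\theta$ by $(\tilde\xi,\hat\xi)$ and set $U=\sqrt{V(\tilde\xi,\hat\xi,\theta)}$. By (14),
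$$\frac{d}{dt}U^2\le-\kappa U^2+\bar\psi+2U\|\widehat M\|^{1/2}Ld_0.$$
Whenever $U>u_0:=\sqrt{\bar\psi/\kappa}$, this implies
$$\dot U\le-\frac\kappa2(U-u_0)+\|\widehat M\|^{1/2}Ld_0.$$
Consequently,
$$U(t)\le e^{-\kappa t/2}U(0)+u_0+\frac{2L}{\kappa}\|\widehat M\|^{1/2}d_0.$$
The claim follows from
$$
U(0)\le\sqrt{V(a,\hat a,0)}+\|\widehat M\|^{1/2}d_0,\qquad |\zeta-\hat\zeta|\le\|C\widehat M^{-1/2}\|\big(U+\|\widehat M\|^{1/2}d_0\big).\qquad∎
$$

Suppose that the bound in Theorem 5.5 is at most a constant $\varepsilon$. Say that a path satisfies a specification *with margin $\varepsilon$* if every path within uniform distance $\varepsilon$ satisfies it. If the abstract output does so with probability $p_*$, then the concrete output satisfies the specification with probability at least $p_*$. This applies to all measurable specifications on $[0,\infty)$, including safety and recurrence.

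## 6. Examples

### 6.1. Example 1: Theorem 3.4 is attained at every rate

Let $d\xi=-\xi\,dt+dW$ and $d\hat\xi=-\hat\xi\,dt+d\hat W$, with a nondegenerate Gaussian $a$. For $V=(x-\hat x)^2$ we have $\kappa=2$, $c_0=2$, $c_1=0$ and $\chi=1$. Theorem 3.4 gives
$$\limsup_{t\to\infty}\mathbb E(\xi(t)-\hat\xi(t))^2\le1-\sqrt{\frac{R}{R+1}}.\tag{15}$$

Conversely, take any causal coupling of rate at most $R$, and let $\beta$ be as in Lemma 3.6. The time averages $\langle\xi^2\rangle$ and $\langle\hat\xi^2\rangle$ tend to $1/2$. Pass to a subsequence along which $2\langle\xi\hat\xi\rangle\to m$. Itô's formula for $\xi\hat\xi$ and $\hat\xi^2$ gives $\langle\beta\xi\rangle\to m$ and $\langle\beta\hat\xi\rangle\to0$. Hence
$$m^2=\lim\langle\beta(\xi-m\hat\xi)\rangle^2\le2R\lim\langle(\xi-m\hat\xi)^2\rangle=R(1-m^2).$$
The average error tends to $1-m$, which is at least the right-hand side of (15).

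### 6.2. Example 2: a nonlinear Laplacian network

The first example of [1], without its jump term, is
$$d\xi=\big(-\mathsf L\xi+\upsilon+\varPhi(\xi)\big)\,dt+\varpi\mathbf 1_n\,dW.$$
Here $\mathsf L$ is the Laplacian of the complete graph and $\varPhi$ is a sinusoidal nonlinearity. Let $S$ be the indicator matrix of a partition into $N$ classes, and choose $\hat M$ with $-\mathsf LS=S\hat M$. Take the abstraction
$$d\hat\xi=(\hat M\hat\xi+\hat\upsilon+\sin\hat\xi)\,dt+\varpi\mathbf 1_N\,d\hat W,$$
with the coupler of Remark 5.4 and $\delta=\varepsilon/\varpi$.

Put $\tilde e=\xi-S\hat\xi-\varpi\mathbf 1_nD$ and use the input
$$\upsilon=-\tilde e+S(\hat\upsilon+\sin\hat\xi)-\varPhi(\xi).$$
Since $\mathsf L\mathbf 1_n=0$, we have $\dot{\tilde e}=-(I+\mathsf L)\tilde e$. Almost surely, every coordinate of $\xi-S\hat\xi$ is therefore bounded in absolute value by $\varepsilon+e^{-t}|\tilde e(0)|$ for all $t$.

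The rate is $\pi^2\varpi^2/(2\varepsilon^2)$, for every $n$. For $\varpi=0.4$ and $\varepsilon=0.1$, this is about $114$ bits per unit time. By Theorem 3.7(ii), the constant is asymptotically optimal for this abstraction among all inputs with $q=o(1/\varepsilon)$. If the jump term of [1] is restored, Theorem 3.7(iii) excludes an almost-sure uniform bound at every finite rate.

### 6.3. Example 3: Poisson noise

For a Poisson process of rate $\lambda$ and an error law on $\mathbb Z$, formula (12) becomes
$$J(p)=\lambda\sum_mp_m\log\frac{p_m}{p_{m+1}}.$$
Take $c(m)=m$ on the nonnegative integers and $c=\infty$ elsewhere. Then (11) is the least timing information at a given mean backlog. This solves a nonanticipative version of Gallager's protocol-information problem [25].

An almost-sure bound is impossible here, but the probability of a violation can be made very small. Fix an integer $K\ge1$, and put $L_1=\log(1/\epsilon)$ and $L_{i+1}=\log L_i$. Among laws on $\mathbb Z$ with mass at most $\epsilon$ outside $\{0,\dots,K-1\}$,
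$$\inf J(p)=(1+o(1))\,\lambda L_K\qquad(\epsilon\to0).$$
The optimal violation probability thus decays like the reciprocal of a tower of $K$ exponentials in $(1+o(1))R/\lambda$.

For the upper bound, take $p_{K-i}=1/L_i$ for $1\le i<K$ and $p_{K+i}=\epsilon2^{-i-1}$ for $i\ge0$. Put the remaining mass at $0$. Then $J/\lambda\le L_K+O(1)$.

For the lower bound, we may assume that $A:=J/\lambda+2=O(L_K)$. The terms $p_m\log(p_m/p_{m+1})-p_m+p_{m+1}$ are nonnegative and sum to $J/\lambda$. Hence $p_m\log(1/p_{m+1})\le A$ for all $m$. Descending from $p_K\le\epsilon$ gives
$$p_{K-i}\le(1+o(1))\,A/L_i,\qquad 1\le i\le K.$$
The cases $i<K$ imply $p_0\to1$, and the case $i=K$ then gives $A\ge(1-o(1))L_K$.
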